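\documentclass[11pt, reqno]{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\diam}{diam}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title[Stochastic approximation of Pareto optima]{A short proof of the stochastic approximation theorem in convex multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given strictly convex functions $f_1,\dots,f_N$ on a Banach space and weights $t_1,\dots,t_N$, draw $n$ of the functions independently, using the weights as probabilities, and minimize their average. De Bernardi, Miglierina, Molho and Somaglia proved that, under the small diameter property and some further assumptions, the point so obtained converges in mean to the minimum point of $\sum t_if_i$, uniformly in the weights. We give a short, self-contained proof. A comparison of weights shows that the minimum point is a continuous function on the simplex, and Bernstein's proof of the Weierstrass theorem does the rest. The argument needs neither uniform convexity of the space, nor differentiability of the functions, nor their boundedness on bounded sets.
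\end{abstract}

\maketitle

\section{Introduction}

The purpose of this note is to give an elementary proof of the main result of \cite{DMMS}, which is a version, under weaker convexity assumptions, of a theorem of Beauzamy and Enflo \cite[Theorem~1, p.~28]{BE}. Both results say that a Pareto optimum of a family of convex functions can be approximated by minimizing the average of a random sample from the family.

Let us recall the problem. Given real functions $f_1,\dots,f_N$ on a Banach space $X$, a point of $X$ is a Pareto optimum if no other point lowers one of the functions without raising another. For $t$ in the simplex $\Sigma_N=\{t\in[0,1]^N\colon \sum_i t_i=1\}$, put
\[
u_t=\sum_{i=1}^N t_if_i,\qquad \phi(t)=\argmin(u_t).
\]
If the functions are strictly convex and the minima exist, the Pareto optima are exactly the points $\phi(t)$. Now draw $n$ functions independently, each draw giving $f_i$ with probability $t_i$. According to \cite[Theorem~4.4]{DMMS}, stated in full as Theorem~\ref{t: DMMS} below, the mean distance between $\phi(t)$ and the minimum point of the average of the sample tends to $0$, uniformly in $t$.

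The proof in \cite{DMMS}, which is the only one we know of, has two parts. The first establishes the continuity of $\phi$. It goes through the stability of the small diameter property under sums, strongly exposed points of epigraphs, the boundedness of the set of Pareto optima, and uniform convergence on bounded sets. The second part adapts the method of \cite{BE}. The functions are shown to be uniformly convex on the closed convex hull of the Pareto optima, a common modulus of convexity is constructed, and the average of the sampled derivatives is estimated by means of the type of $X^*$.

We shorten the first part and avoid the second. For continuity, we observe that if the functions are nonnegative and $s$ is near $t$, then $u_s\geq\lambda u_t$ on the whole space, with $\lambda$ near $1$. So $\phi(s)$ almost minimizes $u_t$, and the definition of the small diameter property applies directly. For the approximation, we observe that the average of the sample is $u_T$, where $T\in\Sigma_N$ is the vector of observed frequencies. The error is therefore $\|\phi(T)-\phi(t)\|$, and the only probabilistic fact required is the variance of a binomial law.

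This last step is Bernstein's proof of the Weierstrass theorem \cite{Bernstein}, with the estimate by the modulus of continuity that goes back to Popoviciu \cite{Popoviciu}. In Euclidean spaces, polynomials in Bernstein form have been used to approximate sets of Pareto optima in \cite{KHSTBS} and \cite{MHI}; the latter paper also proves the continuity of $\phi$ for strongly convex functions. From \cite{DMMS} we keep the idea that the continuity of $\phi$ is the key property, and the splitting into nonnegative terms in \eqref{eq: split} below, which appears in the proof of \cite[Proposition~2.3]{DMMS}. No result of \cite{BE} or \cite{DMMS} is used in our proof.

Section~\ref{sec: notation} fixes the assumptions, and Section~\ref{sec: continuity} proves that $\phi$ is continuous. In Section~\ref{sec: approximation} we deduce the approximation theorem, in a more general form (Theorem~\ref{t: main}). Two final remarks, not needed for the proof, show that the continuity of $\phi$ is also necessary, and recover the explicit error bound recorded in \cite{DMMS}.

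\section{Notation and preliminaries}\label{sec: notation}

Throughout, $X$ is a real Banach space with dual $X^*$, and $|\cdot|$ is the Euclidean norm of $\R^N$. The subdifferential $\partial f(x)$ of a continuous convex function $f\colon X\to\R$ is the set of all $x^*\in X^*$ such that $f(y)-f(x)-x^*(y-x)\geq0$ for every $y\in X$.

\begin{definition}[{\cite[Definition~2.1]{DMMS}}]
A continuous convex function $f\colon X\to\R$ has the \textit{small diameter property} (SDP) if, for all $x\in X$ and $x^*\in\partial f(x)$, the condition
\[
f(x_m)-f(x)-x^*(x_m-x)\to0
\]
forces the sequence $\{x_m\}$ to converge in norm.
\end{definition}

The limit is necessarily $x$, since the sequence $x_1,x,x_2,x,\dots$ satisfies the same condition. In the rest of the paper we assume that:
\begin{enumerate}[(a)]
\item $f_1,\dots,f_N\colon X\to\R$ are continuous and strictly convex;
\item $u_t$ attains its minimum for each $t\in\Sigma_N$.
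\end{enumerate}
By strict convexity the minimum point $\phi(t)$ is unique. Condition (b) follows from (a) when $X$ is reflexive and the functions are \textit{coercive}, that is, have bounded sublevel sets. Indeed, since $u_t\geq\min_i f_i$, the sublevel sets of $u_t$ are then bounded, closed and convex, hence weakly compact.

We shall use the first order condition at the point $x=\phi(t)$. Setting $I=\{i\colon t_i>0\}$, it reads
\begin{equation}\label{eq: Fermat}
\sum_{i\in I}t_ix_i^*=0\qquad\text{for suitable } x_i^*\in\partial f_i(x).
\end{equation}
For G\^ateaux differentiable functions, as in \cite{DMMS}, this is just $u_t'(x)=0$, with $x_i^*=f_i'(x)$. In general it follows from $0\in\partial u_t(x)$ and the rule $\partial(f+g)(x)=\partial f(x)+\partial g(x)$, valid for continuous convex functions on $X$ (see, e.g., \cite[Ch.~3]{Phelps}).

\section{Continuity of the argmin map}\label{sec: continuity}

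This section contains the only use of the SDP. The next result was obtained in \cite[Theorem~3.5]{DMMS} for coercive functions on a reflexive space that are bounded on bounded sets.

\begin{theorem}\label{t: continuity}
If $f_1,\dots,f_N$ satisfy \textup{(a)--(b)} and have the SDP, then $\phi\colon\Sigma_N\to X$ is continuous.
\end{theorem}

\begin{proof}
By (b), each $f_i$ is bounded below, so after adding a constant we may suppose that $f_i\geq0$ for all $i$. Let $s^m\to t$ in $\Sigma_N$, and put
\[
x=\phi(t),\qquad x_m=\phi(s^m),\qquad I=\{i\colon t_i>0\},\qquad \lambda_m=\min_{i\in I}\frac{s^m_i}{t_i}.
\]
Then $\lambda_m\to1$, and $\lambda_mt_i\leq s_i^m$ for $i=1,\dots,N$. Hence $\lambda_mu_t\leq u_{s^m}$ on $X$, and
\[
\lambda_mu_t(x)\leq\lambda_mu_t(x_m)\leq u_{s^m}(x_m)\leq u_{s^m}(x).
\]
Both ends of this chain tend to $u_t(x)$, so $u_t(x_m)\to u_t(x)$. With $x_i^*$ as in \eqref{eq: Fermat}, we obtain
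\begin{equation}\label{eq: split}
\sum_{i\in I}t_i\bigl[f_i(x_m)-f_i(x)-x_i^*(x_m-x)\bigr]=u_t(x_m)-u_t(x)\to0.
\end{equation}
The brackets are nonnegative, so each of them tends to $0$. The SDP of any one $f_i$ with $i\in I$ now gives $x_m\to x$.
\end{proof}

\section{Approximation of Pareto optima}\label{sec: approximation}

Let $t\in\Sigma_N$, and let $\{F_k\}$ be independent random variables on a probability space $(\Omega,\mu)$, each equal to $f_i$ with probability $t_i$. The quantity to be estimated is
\[
e_n(t)=\int_\Omega\Bigl\|\argmin\Bigl(\frac1n\sum_{k=1}^nF_k(\omega)\Bigr)-\phi(t)\Bigr\|\,d\mu .
\]
It depends only on the joint law of the $F_k$. We may therefore write $F_k=f_{J_k}$, where the indices $J_k$ are independent and $\mu(J_k=i)=t_i$. In this notation, the main theorem of \cite{DMMS} is the following.

\begin{theorem}[{\cite[Theorem~4.4]{DMMS}}]\label{t: DMMS}
Suppose that $X$ is uniformly convex, and that $f_1,\dots,f_N$ are continuous, strictly convex, coercive, bounded on bounded sets, G\^ateaux differentiable, and have the SDP. Then there are positive numbers $\epsilon_n\to0$ such that $e_n(t)\leq\epsilon_n$ for all $t\in\Sigma_N$ and $n\in\N$.
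\end{theorem}

We state our version in terms of the modulus of continuity of $\phi$,
\[
w(r)=\sup\{\|\phi(s)-\phi(t)\|\colon s,t\in\Sigma_N,\ |s-t|\leq r\}.
\]

\begin{theorem}\label{t: main}
Let $X$ be any Banach space. If $f_1,\dots,f_N$ satisfy \textup{(a)--(b)} and have the SDP, then $w(r)\to0$ as $r\to0$, and
\[
e_n(t)\leq 2\,w(1/\sqrt n)\qquad\text{for all $t\in\Sigma_N$ and $n\in\N$.}
\]
\end{theorem}

Uniformly convex spaces are reflexive, so the hypotheses of Theorem~\ref{t: DMMS} imply (a)--(b). Thus Theorem~\ref{t: DMMS} follows, with $\epsilon_n=2w(1/\sqrt n)+1/n$.

\begin{proof}[Proof of Theorem~\ref{t: main}]
By Theorem~\ref{t: continuity} and the compactness of $\Sigma_N$, the map $\phi$ is uniformly continuous, that is, $w(r)\to0$ as $r\to0$. Given $s,t\in\Sigma_N$, cut the segment joining them into $1+\lfloor\sqrt n\,|s-t|\rfloor$ equal parts. Each part has length at most $1/\sqrt n$, so
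\begin{equation}\label{eq: modulus}
\|\phi(s)-\phi(t)\|\leq\bigl(1+\sqrt n\,|s-t|\bigr)\,w(1/\sqrt n).
\end{equation}
Let $T_i=\frac1n\#\{k\leq n\colon J_k=i\}$. Then $T=(T_1,\dots,T_N)\in\Sigma_N$ and $\frac1n\sum_{k=1}^nF_k=u_T$. Since $nT_i$ is binomial with parameters $n$ and $t_i$,
\[
\Bigl(\int_\Omega|T-t|\,d\mu\Bigr)^2\leq\int_\Omega|T-t|^2\,d\mu=\sum_{i=1}^N\frac{t_i(1-t_i)}{n}\leq\frac1n.
\]
Taking $s=T$ in \eqref{eq: modulus} and integrating, we conclude that
\[
e_n(t)=\int_\Omega\|\phi(T)-\phi(t)\|\,d\mu\leq2\,w(1/\sqrt n).\qedhere
\]
\end{proof}

\begin{remark}
Under (a)--(b) alone, $e_n\to0$ uniformly on $\Sigma_N$ \emph{if and only if} $\phi$ is continuous. The proof above gives one implication. For the other, note that
\[
P_n(t):=\int_\Omega\phi(T)\,d\mu=\sum_{k_1+\dots+k_N=n}\frac{n!}{k_1!\cdots k_N!}\,t_1^{k_1}\cdots t_N^{k_N}\,\phi\Bigl(\frac{k_1}{n},\dots,\frac{k_N}{n}\Bigr)
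\]
is a polynomial in $t$, and that $\|P_n(t)-\phi(t)\|\leq e_n(t)$. So if $e_n\to0$ uniformly, $\phi$ is a uniform limit of continuous maps. This explains why the same pair of functions serves in \cite[Examples~3.7 and~4.7]{DMMS} as a counterexample to both properties.
\end{remark}

\begin{remark}
The proof in \cite{DMMS} also yields a formula for $\epsilon_n$ in terms of a modulus of convexity. Although it is not part of Theorem~\ref{t: DMMS}, let us show how to recover it, by a condensed form of the argument of \cite{BE} and \cite{DMMS}. Assume the hypotheses of that theorem. The set $\mathcal M=\phi(\Sigma_N)$ is compact and the $f_i$ are locally Lipschitz, so some $L>0$ bounds all the $\|f_i'\|$ on $\mathcal M$. For $a\geq0$, put
\begin{align*}
\Delta(x,y)&=\min_i\bigl[f_i(x)+f_i(y)-2f_i\bigl(\tfrac{x+y}2\bigr)\bigr],\\
\rho(a)&=\max\{\|x-y\|\colon x,y\in\mathcal M,\ \Delta(x,y)\leq a\|x-y\|\}.
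\end{align*}
Since $\Delta$ is continuous, and positive for $x\neq y$, compactness gives $\rho(a)\to0$ as $a\to0$. If $x=\phi(t)$ and $y=\phi(s)$, then $u_s(\frac{x+y}{2})\geq u_s(y)$, whence
\[
\Delta(x,y)\leq u_s(x)-u_s(y)\leq\|u_s'(x)\|\,\|x-y\|.
\]
It follows that
\begin{equation}\label{eq: rho}
\|\phi(s)-\phi(t)\|\leq\rho\bigl(\|u_s'(x)\|\bigr).
\end{equation}
As $u_s'(x)=\sum_i(s_i-t_i)f_i'(x)$, we get $w(r)\leq\rho(L\sqrt N\,r)$, and Theorem~\ref{t: main} gives
\[
e_n(t)\leq2\rho\bigl(L\sqrt{N/n}\bigr).
\]

The uniform convexity of $X$ serves to remove $N$ from this formula. By \cite{Pisier}, it provides $p\in(1,2]$ and $\tau>0$ such that
\[
\int_\Omega\Bigl\|\sum_{k=1}^nG_k\Bigr\|^p d\mu\leq\tau^p\sum_{k=1}^n\int_\Omega\|G_k\|^p\,d\mu
\]
for all independent, mean zero random variables $G_k$ taking finitely many values in $X^*$. Choose $G_k=f_{J_k}'(x)$, and set $C=\tau L$ and $\beta=\frac{1-p}{2p}$. Then $\int_\Omega\|u_T'(x)\|\,d\mu\leq Cn^{2\beta}$, so the event $\|u_T'(x)\|>Cn^\beta$ has probability at most $n^\beta$. By \eqref{eq: rho},
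\[
e_n(t)\leq\diam(\mathcal M)\,n^\beta+\rho(Cn^\beta).
\]
The bound in \cite{DMMS} has $\eta(Cn^\beta/2)$ as its last term, where $\eta$ is the inverse of the increasing function $r\mapsto\delta(r)/r$, and $\delta$ is a modulus satisfying $2\delta(\|x-y\|)\leq\Delta(x,y)$ on $\mathcal M$. This inequality gives $\rho(a)\leq\eta(a/2)$, so that bound follows as well.
\end{remark}

\end{document}
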